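# Analysis of Unavoidable Biclusters with Applications to Ramsey Numbers

Claude

*Autonomous unpublished manuscript*

A bicluster of a matrix over a finite alphabet is a submatrix with identical rows. Park and Szpankowski showed that the largest bicluster of an $n\times n$ matrix generated by a memoryless source has area about $An$, attained with a bounded number $a^*$ of rows. We ask how small the largest bicluster can be in a matrix that has the same symbol frequencies but is otherwise arbitrary. To first order the answer is again $An$. We determine the order of the second term when $a^*\ge4$ and the symbol probabilities are rational: the minimum is $An+\Theta(\sqrt n)$, whereas the random matrix gives $An+\Theta(\sqrt{n\log n})$. The main step holds for all fixed positive probabilities. For each fixed $a\ge4$, some $a$ rows of the matrix agree in at least $c\sqrt n$ more columns than averaging predicts, where $c>0$ is explicit. This is false for $a\le3$. As a consequence, for fixed $V\ge2$ and $a\ge4$, the $V$-color Ramsey number and bipartite Ramsey number of $K_{a,t}$ are both $V^at-\Theta(\sqrt t)$ as $t\to\infty$.

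**Keywords:** Bicluster, biclique, extremal matrix, Ramsey number, Zarankiewicz problem.

---

## 1 Introduction

Biclustering searches a data matrix for a set of rows that look alike on a set of columns. For discretized gene expression data, one natural version asks for a submatrix of largest area whose rows are identical. To judge such a submatrix, one needs to know what appears in data with no structure. Park and Szpankowski (2005) answered this for a matrix generated by a memoryless source with symbol probabilities $p_1,\dots,p_V$. Put
$$P_r=p_1^r+\cdots+p_V^r,\qquad A=\max_{r\ge1} rP_r ,$$
and let $a^*$ be the largest maximizing $r$. In an $n\times n$ matrix, the largest area is $(A+o(1))n$ with high probability (whp), and $a^*$ rows suffice to reach this value. Sun and Nobel (2008) and Pourmoradnasseri and Theis (2017) obtained further results on all-one submatrices in the random model.

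A memoryless source is only one possible reference model, and we ask what can be said without choosing one. *How large a bicluster is forced by the symbol frequencies alone, and does the random matrix have the smallest one?* A bicluster of the forced size occurs in every matrix with these frequencies, so its size is not evidence against any model that reproduces them.

The convexity argument of Kővári et al. (1954) shows that area $(A-o(1))n$ is always forced. Thus the random matrix is extremal to first order, and the question concerns the second term. We show that the random matrix is not extremal at that level whenever $a^*\ge2$. Our main result is that the convexity bound is not attained either when $a^*\ge4$, since every matrix exceeds it by at least a constant times $\sqrt n$. For rational probabilities this order is correct. The condition $a^*\ge4$ holds, for instance, whenever one symbol has probability at least $4/5$.

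The same bound settles the order of the second term for a family of Ramsey numbers. Beineke and Schwenk (1976) introduced the two-color bipartite Ramsey number of $K_{a,t}$ and proposed the formula $2^a(t-1)+1$. Hadamard matrices support it for $a\le3$. Irving (1978) disproved the formula, and Thomason (1982) showed that it is an upper bound. For fixed $a$ and $V$ colors, both the ordinary and the bipartite Ramsey number are asymptotic to $V^at$ (Li et al. (2005); see also Chung and Graham (1975)). The best upper bounds known to us have the form $V^at+O(1)$. The refinements of the counting argument by Füredi (1996) and Nikiforov (2010) do not change this form, and the recent advances of Mubayi (2026) and Person (2026) are aimed at the diagonal case $a=t$. We prove that both numbers equal $V^at-\Theta(\sqrt t)$ for every fixed $a\ge4$.

Our lower bound borrows an idea from coding theory, where a cubic test polynomial shows that a large code contains two words with correlation of order the square root of the length (Sidelnikov (1971); Delsarte (1973); Levenshtein (1995)). For a Hadamard matrix one could apply this directly to the products of pairs of rows. In a general matrix that fails, because pairs sharing a row can be strongly correlated and the lower-order correlations have uncontrolled signs. We overcome both difficulties with a tangent-line inequality, used first for two rows and then for four. Our constructions start from the classical Paley-type matrices (Graham and Spencer (1971); Bollobás and Thomason (1981)). Two random modifications make them work for every $n$ and for biclusters of every shape.

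Section 2 contains the statements and Section 3 the proofs. One technical lemma is proved in the appendix.

## 2 Main Results

We fix an alphabet $\mathcal A$ of size $V\ge2$ and positive probabilities $p_s$, $s\in\mathcal A$, with maximum $p_{\max}$. Logarithms are natural. Asymptotic statements refer to sequences of matrices, and implied constants may depend on all fixed parameters.

For an $n\times m$ matrix $M$ over $\mathcal A$, let $W(M)$ be the largest area of a bicluster. For a nonempty set $\mathcal B\subseteq\mathcal A$, let $C_a^{\mathcal B}(M)$ be the largest number of columns in a bicluster that has $a$ rows and uses only symbols of $\mathcal B$. The choice $\mathcal B=\mathcal A$ gives all biclusters, and we then write $C_a(M)$. A single symbol gives bicliques.

Let $\hat p_s$ be the fraction of entries of $M$ equal to $s$. We call $M$ *typical* if $\hat p_s=p_s+o(m^{-1/2})$ for every $s$. As $n\to\infty$, a matrix generated by the source is typical whp. Our problem is to minimize $W(M)$ and $C_a^{\mathcal B}(M)$ over typical matrices.

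Averaging over sets of $a$ rows gives $C_a^{\mathcal B}(M)\ge\mu-O(m/n)$, where
$$\mu=m\sum_{s\in\mathcal B}\hat p_s^{\,a}.$$
For two or three rows this can be the whole truth.

**Example 2.1** *Let $H$ be a Hadamard matrix of order $n/2\ge4$, and let*
$$M=\begin{bmatrix}H&-H\\-H&H\end{bmatrix}.$$
*Each of the symbols $\pm1$ has frequency $1/2$. Any two rows are opposite or orthogonal, so the rows of a bicluster are pairwise orthogonal. Three such rows $x,y,z$ agree in*
$$\tfrac14\sum_j(1+x_jy_j+x_jz_j+y_jz_j)=n/4$$
*columns, half of them with each sign. Hence $C_2(M)=n/2=\mu$ and $C_3(M)=n/4=\mu$ for the respective values of $a$. The sum of $r$ orthogonal rows has squared norm $rn$, so they agree in at most $n/r$ columns. Thus $W(M)=n=An$ exactly.*

No such example exists with four or more rows.

**Theorem 2.1** *Fix $a\ge4$ and $\mathcal B$, and let $\beta=\max_{s\in\mathcal B}p_s$. Suppose that $m\to\infty$, $m=o(n^{6/5})$, and $\hat p_s\to p_s$ for every $s$. Then*
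$$C_a^{\mathcal B}(M)\ \ge\ \mu+\big((1-\beta)^2-o(1)\big)\sqrt{\mu}.$$

For rational probabilities and polynomially many rows, the order of the excess cannot be improved.

**Theorem 2.2** *Suppose that all $p_s$ are rational, and fix $a$, $\mathcal B$ and a positive integer $\kappa$. For $m\to\infty$ and $a\le n\le m^\kappa$ there are typical $n\times m$ matrices with*
$$C_a^{\mathcal B}(M)\le\mu+O(\sqrt m).$$

We now let the shape of the bicluster vary.

**Theorem 2.3** *Consider $n\times n$ matrices.*

*(i) If $a^*\ge4$, then every typical matrix satisfies*
$$W(M)\ge An+\Big(a^*(1-p_{\max})^2\sqrt{P_{a^*}}-o(1)\Big)\sqrt n .$$

*(ii) There are typical matrices with $W(M)\le An+o(\sqrt{n\log n})$. If all $p_s$ are rational, there are typical matrices with $W(M)\le An+O(\sqrt n)$.*

*(iii) If $a^*\ge2$, then a matrix generated by the source satisfies $W(M)=An+\Theta(\sqrt{n\log n})$ whp.*

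For example, three expression levels with probabilities $(0.1,\,0.8,\,0.1)$ give $a^*=4$ and $A=1.6392$. For large $n$, every typical matrix then has a bicluster of area at least $1.6392\,n+0.1\sqrt n$, and the order of the second term is best possible.

Let $\mathrm R_V(a,t)$ be the least $N$ such that every $V$-coloring of the edges of $K_N$ contains a monochromatic $K_{a,t}$. Define $\mathrm{BR}_V(a,t)$ in the same way for colorings of $K_{N,N}$.

**Corollary 2.1** *Fix $V\ge2$ and $a\ge4$. As $t\to\infty$, both $\mathrm R_V(a,t)$ and $\mathrm{BR}_V(a,t)$ lie between*
$$V^at-O(\sqrt t)\qquad\text{and}\qquad V^at-\big(V^{a-2}(V-1)^2-o(1)\big)\sqrt t .$$

The restriction $a\ge4$ cannot be dropped, since Example 2.1 gives $\mathrm{BR}_2(3,t)\ge8t-7$ for infinitely many $t$.

Let $z(n;a,t)$ be the largest number of ones in an $n\times n$ binary matrix having no all-one submatrix with $a$ rows and $t$ columns. For $t=\lceil\gamma^an\rceil$, the bound of Kővári et al. (1954) is $\gamma n^2+O(n)$.

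**Corollary 2.2** *Fix $a\ge4$ and $0<\gamma<1$, and let $t=\lceil\gamma^an\rceil$. Then*
$$z(n;a,t)\le\gamma n^2-\Big(\frac{(1-\gamma)^2\gamma^{1-a/2}}{a}-o(1)\Big)n^{3/2}.$$
*If $\gamma$ is rational, then $z(n;a,t)=\gamma n^2-\Theta(n^{3/2})$.*

**Remark:** Theorem 2.1 needs some restriction on $m$. Binary orthogonal arrays of strength four exist with $m=O(n^2)$, and they have $C_4(M)=\mu$. We do not know the best exponent. We also leave open the best constants, the exact order of the excess for irrational probabilities, and its order for general sources with $a^*\in\{2,3\}$.

## 3 Analysis

### 3.1 Proof of Theorem 2.1

The core of the proof concerns four rows of a binary matrix. A *common one* of a set of rows is a column in which all of them have a one.

**Lemma 3.1** *Let $m\to\infty$ and $m=o(n^{6/5})$. Consider a binary matrix with $n$ rows and at most $m$ columns. Let $q_c$ be the fraction of ones in column $c$, and put*
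$$\Lambda=\sum_cq_c^4,\qquad \sigma^2=\sum_cq_c^4(1-q_c)^4 .$$
*Then some four distinct rows have at least $\Lambda+\sigma-o(\sqrt m)$ common ones.*

**Proof.** Let $T$ be the largest number of common ones of four distinct rows. Since $\sigma\le\sqrt m$, we may assume that $T\le\Lambda+\sqrt m$. Fix $0<\varepsilon<1$ and put $\delta=\varepsilon\sqrt m$. Implied constants may depend on $\varepsilon$. Note that $m/n=o(\sqrt m)$.

Write $f_c(i)$ for the entry in row $i$ and column $c$. For a set $U$ of rows, let $q_c(U)$ be the mean of $f_c$ on $U$, and put
$$\Lambda_U=\sum_cq_c(U)^4,\qquad w_U(i)=\sum_cq_c(U)^3f_c(i).$$
Choose $i_1,\dots,i_4$ independently and uniformly from $U$, and let
$$X=\sum_cf_c(i_1)f_c(i_2)f_c(i_3)f_c(i_4).$$
Then $\Lambda_U=\mathbf E X$ and $w_U(i)=\mathbf E[X\mid i_1=i]$. Given $i_1$, two of the four indices coincide with probability at most $6/|U|$. Therefore
$$\Lambda_U\le T+6m/|U|,\qquad w_U(i)\le T+6m/|U|\quad(i\in U).\tag{1}$$

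*Step 1: removing light rows.* Start with all rows. As long as some $i\in U$ has $w_U(i)<\Lambda_U-\delta$, remove one such row. This changes $q_c(U)$ by $(q_c(U)-f_c(i))/(|U|-1)$. By convexity, $\Lambda_U$ increases by at least
$$\frac{4(\Lambda_U-w_U(i))}{|U|-1}>\frac{4\delta}{|U|-1}.$$
If the process reached $|U|=\lceil e^{-1/\varepsilon}n\rceil$, we would have
$$\Lambda_U\ge\Lambda+4\delta\log(n/|U|)=\Lambda+(4-o(1))\sqrt m,$$
contrary to (1). So it stops at a set $U$ with $|U|\ge e^{-1/\varepsilon}n$ and $\Lambda_U\ge\Lambda$.

We check that $\sigma$ hardly changes. Put $h_c=q_c(U)-q_c$, and let $w$ denote $w_U$ for the full set of rows. The numbers $w(i)-\Lambda$ sum to zero over all rows, and each is at most $2\sqrt m$ by (1). Hence
$$\sum_cq_c^3h_c=\frac1{|U|}\sum_{i\in U}(w(i)-\Lambda)\ge-2e^{1/\varepsilon}\sqrt m .$$
The inequality $(q+h)^4\ge q^4+4q^3h+h^4/3$ and (1) now give $\sum_ch_c^4=O(\sqrt m)$. By Hölder's inequality, $\sum_c|h_c|=O(m^{7/8})$. Thus passing to $U$ changes $\sigma^2$ by $o(m)$, and $\sigma$ by $o(\sqrt m)$.

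From now on we work inside $U$ and use $n,q_c,\Lambda,\sigma,w$ for the corresponding quantities. We keep the value of $T$. We have
$$w(i)\ge\Lambda-\delta\quad\text{for every row } i.\tag{2}$$
Put $J=T-\Lambda+4\delta$. By (1) and our assumption on $T$, we have $3\delta\le J\le5\sqrt m$ for large $m$.

*Step 2: a positivity property.* Let $x_c=f_c-q_c$ and $\rho_{bc}=\mathbf E[x_bx_c]$. Here the expectation of a function of one row is its mean over the rows. For $k\in\{2,4\}$ and a real function $g$ of a row, write $g^{\otimes k}=g(i_1)\cdots g(i_k)$. Define
$$\Gamma_k=\Lambda+\sum_{u=1}^k\big(w(i_u)-\Lambda\big),$$
so that $\Gamma_k\ge\Lambda-4\delta$ by (2).

Since $k$ is even, $(y+v)^k\ge y^k+ky^{k-1}v$ for all real $y,v$. We apply this with $y=q_b\,\mathbf Eg$ and $v=\mathbf E[x_bg]$. Using $\sum_bq_b^3x_b=w-\Lambda$, we obtain
$$\begin{aligned}
\mathbf E[Xg^{\otimes k}]&=\sum_bq_b^{4-k}\big(\mathbf E[f_bg]\big)^k\\
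&\ge\Lambda(\mathbf Eg)^k+k(\mathbf Eg)^{k-1}\,\mathbf E[(w-\Lambda)g]=\mathbf E[\Gamma_kg^{\otimes k}].
\end{aligned}\tag{3}$$
For $g=x_c$ the right side vanishes, and we have the identity
$$\mathbf E[(X-\Gamma_k)x_c^{\otimes k}]=\sum_bq_b^{4-k}\rho_{bc}^k .\tag{4}$$

Let $G$ be the set of columns with $q_c\ge\varepsilon$, and put
$$Y_k=\sum_{c\in G}x_c^{\otimes k},\qquad S_k=\mathbf EY_k^2=\sum_{b,c\in G}\rho_{bc}^k .$$
Note that $\mathbf EY_k=0$. For $\tau\ge0$,
$$(\tau+Y_k)^2=\tau^2\,1^{\otimes k}+2\tau\sum_{c\in G}x_c^{\otimes k}+\sum_{b,c\in G}(x_bx_c)^{\otimes k}.$$
Apply (3) to the first and last terms, and (4) to the middle term. All summands in (4) are nonnegative, so
$$\mathbf E\big[(X-\Gamma_k)(\tau+Y_k)^2\big]\ge2\tau\varepsilon^{4-k}S_k .\tag{5}$$

*Step 3: repeated rows.* Let $D$ be the number of pairs $u<v$ with $i_u=i_v$. Then $X-\Gamma_k\le J+mD$ always, and $\mathbf ED=6/n$. Since $|Y_2|\le m$, we have $\mathbf E[DY_2^2]\le6m^2/n$. Moreover,
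$$\mathbf E[DY_4^2]=\frac6n\sum_{b,c\in G}\mathbf E[x_b^2x_c^2]\,\rho_{bc}^2\le\frac{6S_2}{n}.$$
Put $S_0=m^2$ and $J'=J+12m/n$, so that $J'\le6\sqrt m$ for large $m$. In the term involving $D$ we use $(\tau+Y_k)^2\le2\tau^2+2Y_k^2$. Then (5) yields
$$2\tau\varepsilon^{4-k}S_k\le J'(\tau^2+S_k)+\frac{12m}{n}S_{k-2},\qquad k\in\{2,4\}.\tag{6}$$

First take $k=2$ and $\tau=\varepsilon^2S_2/(6\sqrt m)$. This gives
$$\varepsilon^4S_2^2\le36\,mS_2+72\,m^{7/2}/n,$$
so $S_2=O(m+m^{7/4}n^{-1/2})$. Because $m=o(n^{6/5})$, it follows that
$$\frac mnS_2=O\Big(\frac{m^2}{n}+\frac{m^{11/4}}{n^{3/2}}\Big)=o(m^{3/2}).$$

Next take $k=4$ and $\tau=\sqrt{S_4}$. Now (6) reads
$$S_4^{3/2}\le J'S_4+o(m^{3/2}).$$
If $S_4\ge\delta^2$, division by $S_4$ gives $J\ge\sqrt{S_4}-o(\sqrt m)$. If $S_4<\delta^2$, the same bound holds because $J\ge3\delta$. Finally, the diagonal terms of $S_4$ give
$$S_4\ge\sum_{c\in G}q_c^4(1-q_c)^4\ge\sigma^2-\varepsilon^4m,$$
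so $\sqrt{S_4}\ge\sigma-\delta$. Altogether,
$$T\ge\Lambda+\sigma-5\varepsilon\sqrt m-o(\sqrt m).$$
By Step 1, this also holds with the original $\Lambda$ and $\sigma$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

We now deduce the theorem. Form a binary matrix with columns $c=(j,s)$, where $1\le j\le m$ and $s\in\mathcal B$, by putting $f_c(i)=1$ exactly when $M_{ij}=s$. Then $C=C_a^{\mathcal B}(M)$ is the largest number of common ones of $a$ distinct rows. We may assume that $C\le\mu+\sqrt m$. As in (1),
$$\sum_cq_c^a\le C+O(m/n).$$

For $p,q\ge0$ we have
$$q^a-p^a-ap^{a-1}(q-p)=(q-p)^2\sum_{u=0}^{a-2}(u+1)p^uq^{a-2-u}\ge p^{a-2}(q-p)^2 .$$
The mean of $q_{(j,s)}$ over $j$ is $\hat p_s$. Therefore
$$\sum_cq_c^a\ge\mu+\sum_{j,s}\hat p_s^{\,a-2}\big(q_{(j,s)}-\hat p_s\big)^2 .$$
The last sum is thus $O(\sqrt m)$, and the Cauchy–Schwarz inequality gives
$$\sum_{j,s}|q_{(j,s)}-p_s|=o(m).\tag{7}$$

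Choose $a-4$ rows independently and uniformly, and let $N$ be the set of their common ones. For $a=4$, let $N$ contain all columns. Then
$$\mathbf E\sum_{c\in N}q_c^4=\sum_cq_c^a\ge\mu .$$
A row is repeated with probability $O(1/n)$. Hence some choice of distinct rows has $\sum_{c\in N}q_c^4\ge\mu-O(m/n)$.

Delete these rows and all columns outside $N$. Each remaining $q_c$ changes by $O(1/n)$. The resulting matrix has $\Lambda\ge\mu-o(\sqrt m)$ and, by (7), $\sigma^2\ge(1-\beta)^4\Lambda-o(m)$. Lemma 3.1, applied with $Vm$ in place of $m$, supplies four further rows. Together with the deleted rows, they show that
$$C\ge\mu+(1-\beta)^2\sqrt\mu-o(\sqrt m).$$
Since $\mu=\Theta(m)$, the theorem is proved. ∎

### 3.2 Proof of Theorem 2.2

We use Weil's bound in the following form (Lidl and Niederreiter (1997), Theorem 5.41). Let $\chi$ be a multiplicative character of $\mathbb F_\ell$ of order $d>1$. If a monic polynomial $g$ is not a $d$th power and has $\nu$ distinct roots in its splitting field, then $|\sum_x\chi(g(x))|\le(\nu-1)\sqrt\ell$.

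**Lemma 3.2** *Let the $p_s$ be rational, and fix positive integers $r_0$ and $d_0$. For large $m$ there are a prime $\ell\in[m,\,m+m/\log m]$, a set $\mathcal S\subseteq\mathbb F_\ell$ of size $m$, and a map $\phi:\mathbb F_\ell\to\mathcal A$ with the following properties.*

*(a) We have $\phi(-x)=\phi(x)$, and $\phi$ takes each value $s$ at $p_s\ell+O(1)$ points.*

*(b) Uniformly over $r\le r_0$, distinct monic irreducible polynomials $g_1,\dots,g_r$ of degree at most $d_0$, and symbols $s_1,\dots,s_r$,*
$$\#\{x\in\mathcal S:\ \phi(g_u(x))=s_u\text{ for all }u\}=p_{s_1}\cdots p_{s_r}\,m+O(\sqrt m).$$

**Proof.** Let $d$ be a common denominator of the $p_s$. The prime number theorem for progressions, with its classical error term, gives a prime $\ell\equiv1\pmod{2d}$ in the stated interval. Let $\chi$ have order $d$, and note that $\chi(-1)=1$. Assign $dp_s$ of the $d$th roots of unity to each symbol $s$. For $x\ne0$, let $\phi(x)$ be the symbol assigned to $\chi(x)$, and define $\phi(0)$ arbitrarily. This gives (a).

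For $x\ne0$, Fourier expansion gives
$$\mathbf 1[\phi(x)=s]=p_s+\sum_{e=1}^{d-1}\alpha_{s,e}\,\chi(x)^e,\qquad|\alpha_{s,e}|\le1 .$$
Multiply these expansions at $g_1(x),\dots,g_r(x)$. The zeros of the $g_u$ contribute $O(1)$. A product $\prod g_u^{e_u}$ with $0\le e_u<d$, not all zero, is not a $d$th power. By Weil's bound, the count in (b), taken over all of $\mathbb F_\ell$, is therefore $p_{s_1}\cdots p_{s_r}\ell+O(\sqrt\ell)$.

Obtain $\mathcal S$ by removing a uniformly random set of $\ell-m\le m/\log m$ points. By the inequality of Hoeffding (1963) for sampling without replacement, the number removed from any given set deviates from its mean by more than $K\sqrt m$ with probability at most $2m^{-2K^2}$. There are only polynomially many choices of polynomials and symbols. For a large constant $K$, some $\mathcal S$ therefore works for all of them. ∎

Apply the lemma with $r_0=a$ and $d_0=\kappa+1$. There are $(1+o(1))\ell^{\kappa+1}/(\kappa+1)\ge n$ monic irreducible polynomials of degree $\kappa+1$. Choose $n$ of them and put $M_{ix}=\phi(g_i(x))$ for $x\in\mathcal S$. By (b),
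$$C_a^{\mathcal B}(M)=m\sum_{s\in\mathcal B}p_s^a+O(\sqrt m),$$
and each row contains each symbol $s$ exactly $p_sm+O(\sqrt m)$ times. Change $O(\sqrt m)$ entries in each row so that these counts become $p_sm+O(1)$. The matrix is now typical, and $C_a^{\mathcal B}$ has changed by $O(\sqrt m)$. ∎

### 3.3 Proof of Theorem 2.3

**Proof of (i):** We have $W(M)\ge a^*C_{a^*}(M)$, and $\mu=P_{a^*}n+o(\sqrt n)$ for a typical matrix. The bound follows from Theorem 2.1.

For the other two parts we must control biclusters of all shapes. Put
$$r_0=\lceil6V(1-p_{\max})^{-4}\rceil,\qquad L=\lceil\log^3n\rceil .$$
Call an $n\times n$ matrix *$\Delta$-regular* if any $r\le r_0$ distinct rows display any given string $s_1\dots s_r$ in $p_{s_1}\cdots p_{s_r}n$ columns, up to an error of at most $\Delta$. The next lemma is proved in the appendix.

**Lemma 3.3** *Suppose that $M$ and its transpose are $\Delta$-regular with $\Delta\le n^{2/3}$, and that $M$ has no $L\times L$ bicluster. Then $W(M)\le An+r_0V\Delta$ for large $n$.*

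**Proof of (ii):** Write $p=(1-\eta)p'+\eta p''$, where $p'$ and $p''$ are probability vectors with positive entries and $p'$ is rational. If $p$ is rational, we take $p'=p''=p$ and $\eta=1/\log n$. Otherwise we fix $0<\eta<1$ and take $p'$ sufficiently close to $p$.

Apply Lemma 3.2 to $p'$, with $m=n$ and $d_0=1$, and consider the symmetric matrix
$$M^0=\big(\phi(x-y)\big)_{x,y\in\mathcal S}.\tag{8}$$
By (b), it is $O(\sqrt n)$-regular with respect to $p'$.

It is also typical for $p'$. Indeed, by (a), the symbol $s$ occurs $n(p'_s\ell+O(1))$ times among the pairs $(x,y)\in\mathcal S\times\mathbb F_\ell$. By (b), each $y\notin\mathcal S$ accounts for $p_s'n+O(\sqrt n)$ of these occurrences. Thus $s$ occurs $p'_sn^2+O(n^{3/2}/\log n)$ times in $M^0$.

Obtain $M$ by replacing each entry of $M^0$, independently with probability $\eta$, by a fresh sample from $p''$. By Chebyshev's inequality, $M$ is typical for $p$ whp.

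Fix rows $i_1,\dots,i_r$ with $r\le r_0$, and a string $s_1\dots s_r$. The expected number of columns of $M$ displaying the string is
$$\sum_j\prod_{u=1}^r\Big((1-\eta)\mathbf 1[M^0_{i_uj}=s_u]+\eta p''_{s_u}\Big)=p_{s_1}\cdots p_{s_r}\,n+O(\sqrt n),$$
as one sees by expanding the product and using the regularity of $M^0$. The count is a sum of $n$ independent indicators, each of variance at most $r\eta$. By Bernstein's inequality, it deviates from its mean by more than $K\sqrt{\eta n\log n}$ with probability at most $2n^{-K^2/(3r)}$ for large $n$. The same argument applies to the transpose. A union bound shows that whp both matrices are $\Delta$-regular with
$$\Delta=K\sqrt{\eta n\log n}+O(\sqrt n),$$
where $K$ depends only on $r_0$.

Each entry of $M$ equals a prescribed symbol with probability at most $1-\eta(1-p''_{\max})$. So an $L\times L$ bicluster exists with probability at most
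$$n^{2L}V^L\big(1-\eta(1-p''_{\max})\big)^{L^2}\le\exp\big(O(\log^4n)-\Omega(\log^5n)\big)\to0 .$$
Lemma 3.3 now gives $W(M)\le An+r_0V\Delta$ whp. In the rational case, $\Delta=O(\sqrt n)$. In the general case the bound holds for every fixed $\eta>0$, and we let $\eta$ tend to zero sufficiently slowly.

**Proof of (iii):** The preceding argument with $\eta=1$ and $p''=p$ concerns the random matrix itself. It gives $W(M)\le An+O(\sqrt{n\log n})$ whp.

For the lower bound, take $\lfloor n/a^*\rfloor$ disjoint groups of $a^*$ rows. Their numbers of agreeing columns are independent binomial variables with parameters $n$ and $P_{a^*}$, where $0<P_{a^*}<1$. By Stirling's formula, for a small constant $c>0$ each exceeds $P_{a^*}n+c\sqrt{n\log n}$ with probability at least $n^{-1/2}$. Hence whp at least one of them does. ∎

### 3.4 Proofs of the Corollaries

**Proof of Corollary 2.1:** Fix $0<\theta<(1-1/V)^2$, and let $N=\lceil V^a(t-\theta\sqrt t)\rceil$. In a $V$-coloring of $K_N$ or $K_{N,N}$, the most frequent color has an $N\times N$ adjacency matrix of density at least $1/V-O(1/N)$. Delete ones until the density is $1/V+O(1/N)$. By Theorem 2.1 with $\mathcal B=\{1\}$, some $a$ rows have at least
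$$N/V^a+\big((1-1/V)^2-o(1)\big)\sqrt{N/V^a}\ge t$$
common ones when $t$ is large. For $K_N$ the diagonal is zero, so these columns are distinct vertices from the $a$ rows. In both cases we obtain a monochromatic $K_{a,t}$, which proves the upper bound.

For the lower bound, take the matrix (8) with uniform probabilities and with $r_0=a$ in Lemma 3.2. It colors $K_{n,n}$. Being symmetric, it also colors $K_n$ if we ignore its diagonal. In either coloring, any $a$ vertices have at most $n/V^a+O(\sqrt n)$ common neighbors in each color. This is less than $t$ for $n=\lfloor V^at-K\sqrt t\rfloor$ with a large constant $K$. ∎

**Proof of Corollary 2.2:** Fix $0<\theta<(1-\gamma)^2\gamma^{1-a/2}/a$. Given a matrix with at least $\gamma n^2-\theta n^{3/2}$ ones, keep exactly $\lceil\gamma n^2-\theta n^{3/2}\rceil$ of them. By Theorem 2.1, some $a$ rows have at least
$$\gamma^an+\big((1-\gamma)^2\gamma^{a/2}-a\gamma^{a-1}\theta-o(1)\big)\sqrt n\ge t$$
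common ones when $n$ is large. This proves the upper bound.

For rational $\gamma$, take the matrix of Theorem 2.2 with $p_1=\gamma$, $\kappa=2$ and $m=n-\lceil K\sqrt n\rceil$ columns, and pad it with zero columns. It has $\gamma n^2-O(n^{3/2})$ ones. If $K$ is a large constant, any $a$ rows have at most $\gamma^am+O(\sqrt m)<t$ common ones. ∎

## Appendix: Proof of Lemma 3.3

Consider a bicluster with $r$ rows and $b$ columns. Each of its columns displays one of the $V$ constant strings, and all of its rows display a single string.

If $r\le r_0$, then $b\le P_rn+V\Delta$, so the area is at most $An+r_0V\Delta$. If $b\le r_0$, then $r\le p_{\max}^bn+\Delta\le P_bn+\Delta$, and the same bound follows. Since there is no $L\times L$ bicluster, it remains to treat the case where $k=\min\{r,b\}$ satisfies $r_0<k<L$.

Fix any $k$ distinct rows $i_1,\dots,i_k$ and any string $s_1\dots s_k$, and put
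$$Z_j=\sum_{u=1}^k\big(\mathbf 1[M_{i_uj}=s_u]-p_{s_u}\big).$$
Each of the $k^4$ terms in the expansion of $Z_j^4$ is bounded by one and involves at most four rows. By regularity, its sum over $j$ differs by at most $V^4\Delta$ from $n$ times its expectation under the memoryless source. Under the source, $\mathbf EZ_j^4\le3k^2$. Therefore
$$\sum_jZ_j^4\le3k^2n+k^4V^4\Delta .$$
A column that displays the string has $Z_j\ge k(1-p_{\max})$. So the number of such columns is at most
$$(1-p_{\max})^{-4}\big(3n/k^2+V^4\Delta\big).$$
The same estimate holds for the transpose.

Applying it to the shorter side of the bicluster, with at most $V$ strings, we find
$$rb\le V(1-p_{\max})^{-4}\big(3n/k+V^4L\Delta\big)\le n/2+o(n)$$
by the choice of $r_0$. Since $A\ge P_1=1$, this is less than $An$ for large $n$. ∎
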